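# Limits of learning firmly nonexpansive operators from low-dimensional blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoisers for convergent Plug-and-Play (PnP) methods are often made firmly nonexpansive by construction, by coupling $m$ nonexpansive maps of a small space $\mathbb R^k$ through a linear contraction. This describes pixelwise learned operators, layerwise 1-Lipschitz networks of any depth, and networks certified by the standard semidefinite program. We show that such constructions can be exponentially inefficient, however the blocks are chosen. For white Gaussian noise and any signal with isotropic covariance and uniformly sub-exponential marginals, they improve on the mean squared error of the Wiener filter by a factor of at most $O(k\log^3 m)$. For products of two standard Gaussian vectors, that is, random rank-one $n\times n$ matrices, and noise level $\sigma\le1$, singular value thresholding has error $O(\sigma^2n)$. Blocks of bounded dimension need $m\ge\exp(cn^{1/3})$ to match it. We deduce that some nonexpansive ReLU networks of polynomial size have no small representation of this kind. We also prove that, with polynomially many blocks of bounded dimension, exact PnP recovery of these matrices requires $n^2/O(\log^3 n)$ Gaussian measurements instead of $O(n)$.

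**Key words.** Plug-and-Play methods, firmly nonexpansive operators, Lipschitz neural networks, lower bounds, low-rank matrices.

**AMS subject classifications.** 65J20, 47H09, 68T07, 68Q17.

## 1. Introduction

In an inverse problem, a signal $z\in\mathbb R^d$ has to be estimated from corrupted data. The basic case is denoising, where one observes $x=z+\sigma w$, and the variational estimate is

$$\operatorname{prox}_R(x)=\operatorname*{arg\,min}_p\ \tfrac12\|p-x\|^2+R(p)$$

for a convex regularizer $R$. This map is firmly nonexpansive, which is the property on which the convergence of splitting algorithms rests. Plug-and-Play (PnP) methods [27] replace it by a learned denoiser $T$. They keep their convergence guarantees if $T$ is firmly nonexpansive, that is, if $2T-\operatorname{Id}$ is nonexpansive [22].

Nonexpansiveness is hard to verify in high dimension, so methods that guarantee it typically assemble the operator from small pieces. Bredies, Chirinos-Rodríguez and Naldi [6] learn a general firmly nonexpansive operator on a triangulation. Since triangulations scale badly, they do this in $\mathbb R^2$ and apply the result at each pixel, inside a primal-dual iteration. Neural approaches alternate linear contractions with fixed or learned activations acting on one or two variables [4, 9, 17], use residual layers [24], or enforce a semidefinite certificate with one multiplier per neuron [11, 28].

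What is lost in this way? The positive answers are density theorems [6, 12, 22], most recently one for vector-valued 1-Lipschitz networks built from affine maps and absolute values [19]. The negative answers concern particular activations or limited depth [4, 8, 20]. To our knowledge, it has remained open whether a construction of moderate size, with free depth and freely learned pieces, can denoise as well as a simple firmly nonexpansive operator. We show that it cannot.

The closest earlier results belong to the theory of extended formulations, which relates descriptions of convex sets to factorizations of a slack matrix [14, 29]. Using hypercontractivity, Fawzi [10] proved that a polytope containing the unit-trace positive semidefinite $n\times n$ matrices, with at most twice their Gaussian width, has extension complexity $\exp(\Omega(n^{1/3}))$. Song and Parrilo [25] extended this to lifts by small semidefinite cones. Hertrich and Loho [16] used extension complexity to bound the size of monotone and input-convex networks. From this literature we take the idea of testing a nonnegative decomposition against a low-degree kernel, and our exponent $1/3$ is the same as in [10]. In our setting, however, there need not be any underlying convex set or function, the pieces are arbitrary, and the quantity to be bounded is a statistical risk.

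### Contributions

We consider networks of $m$ arbitrary nonexpansive blocks of dimension $k$, coupled by an arbitrary nonexpansive affine map. Feedback is allowed.

- In Section 2, we characterize the operators computed by such networks through a decomposition of their slack. The class contains the constructions listed above. It is also dense as $m\to\infty$, so all our obstructions concern size.

- In Section 3.2, we prove a lower bound on the expected risk (Theorem 3.2). For Gaussian noise and an isotropic signal with sub-exponential marginals, it reads
$$\mathbb E\|T(Z+\sigma W)-Z\|^2\ \ge\ \frac{c}{k\,(4+\log m)^3}\times\text{risk of the Wiener filter},$$
with $c$ depending only on the sub-exponential constant. It holds at all noise levels if the network computes $2T-\operatorname{Id}$, and at small noise levels if it computes $T$. In the general form of the bound, the exponents of $k$ and $m$ are optimal (Section 3.3).

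- In Section 3.4, we prove a corresponding bound on the number of noiseless Gaussian measurements needed for exact PnP recovery.

- In Section 4, we treat random rank-one $n\times n$ matrices. For bounded $k$ and polynomial $m$, the risk at noise level $\sigma\le1$ and the number of measurements both exceed those of the nuclear norm by a factor of order at least $n/\log^3n$. We also construct an exactly nonexpansive ReLU network of polynomial size whose representation by blocks of bounded dimension needs $\exp(cn^{1/3})$ of them.

The bounds are unconditional and do not depend on the training method or the amount of data. They give little information for heavy-tailed signals, such as very sparse ones. They do not apply to networks whose Jacobian is only penalized, as in [22].

## 2. Preliminaries

### 2.1. Notation and definitions

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|Y\|_{L^t}=(\mathbb E\|Y\|^t)^{1/t}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants. The projection onto a closed convex set $K$ is $\pi_K$. A map $T:\mathbb R^d\to\mathbb R^d$ is firmly nonexpansive exactly when it is the resolvent $J_A$ of a maximal monotone operator, namely of $A=T^{-1}-\operatorname{Id}$ [5]. Borel selections of set-valued maps are taken as in [23, Chapter 14].

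For a map $f$ and points $x,x'$, put $\Delta f=f(x)-f(x')$. The *slack* of a map $N$ is

$$S_N(x,x')=\|\Delta x\|^2-\|\Delta N\|^2 .$$

For $N=2T-\operatorname{Id}$, we have

$$S_N=4\langle\Delta T,\Delta(\operatorname{Id}-T)\rangle. \tag{2.1}$$

A kernel $S(x,y)$ has *rank at most* $r$ if the functions $S(\cdot,y)$ span a space of dimension at most $r$.

A random vector is *isotropic* if it has mean zero and identity covariance. For $t\ge2$ and a random vector $Y$ with invertible covariance, let

$$\omega_t(Y)=\sup_{a\ne0}\frac{\|\langle a,Y-\mathbb EY\rangle\|_{L^t}}{\|\langle a,Y-\mathbb EY\rangle\|_{L^2}}\ \ge1 .$$

Standard Gaussian vectors and vectors of independent random signs have $\omega_t\le\sqrt t$. For every matrix $Q$, the triangle inequality in $L^{t/2}$ gives

$$\|Q(Y-\mathbb EY)\|_{L^t}\le\omega_t(Y)\,\|Q(Y-\mathbb EY)\|_{L^2}. \tag{2.2}$$

**Definition 2.1.** An *$(m,k)$-network* consists of nonexpansive maps $N_1,\dots,N_m:\mathbb R^k\to\mathbb R^k$, called *blocks*, and a nonexpansive affine map $G:\mathbb R^d\times\mathbb R^{mk}\to\mathbb R^{d'}\times\mathbb R^{mk}$. It *computes* a map $N:D\to\mathbb R^{d'}$, with $D\subset\mathbb R^d$, if for every $x\in D$ there is $u=(u_1,\dots,u_m)$ such that

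$$(N(x),u)=G\big(x,N_1(u_1),\dots,N_m(u_m)\big). \tag{2.3}$$

We denote by $\mathcal N_{m,k}$ the class of everywhere defined maps computed by such networks, and set

$$\mathcal M_{m,k}=\{T:\mathbb R^d\to\mathbb R^d\ :\ 2T-\operatorname{Id}\in\mathcal N_{m,k}\}.$$

Throughout, $m,k\ge1$. Both classes increase with $m$ and $k$. The complexity of an individual block is not restricted.

### 2.2. A characterization by the slack

The converse direction of the next result is an instance of the "lurking isometry" argument of interpolation theory [1].

**Theorem 2.2.** *A map $N:D\to\mathbb R^{d'}$ is computed by an $(m,k)$-network if and only if there are maps $u_j,v_j:D\to\mathbb R^k$ and a map $\rho$ from $D$ to a Euclidean space such that, on $D\times D$,*

$$S_N=\|\Delta\rho\|^2+\sum_{j=1}^mS_j,\qquad S_j:=\|\Delta u_j\|^2-\|\Delta v_j\|^2\ge0. \tag{2.4}$$

*Each $S_j$ has rank at most $2k+2$. If $D=\mathbb R^d$, all these maps can be chosen Borel, with $\rho$ taking values in $\mathbb R^{d+mk}$.*

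*Proof.* Given a network, choose a solution $u(x)$ of (2.3), put $v_j=N_j(u_j)$, and let $G_0$ be the linear part of $G$. With $\rho(x)=(\operatorname{Id}-G_0^\top G_0)^{1/2}(x,v(x))$, we get

$$\|\Delta N\|^2+\|\Delta u\|^2+\|\Delta\rho\|^2=\|\Delta x\|^2+\|\Delta v\|^2, \tag{2.5}$$

which is (2.4). The same computation shows that the input of a network determines its output, and that $N$ is nonexpansive. If $D=\mathbb R^d$, the solutions $(x,u)$ of (2.3) therefore form a closed set, and $u$ can be chosen Borel.

Conversely, (2.5) says that $(x,v(x))\mapsto(N(x),u(x),\rho(x))$ preserves distances. By polarization, it extends to an affine isometry on the affine hull of its domain. We obtain $G$ by projecting onto this hull, applying the isometry, and dropping the last component. Since $S_j\ge0$, the assignment $u_j(x)\mapsto v_j(x)$ is well defined and nonexpansive. Any nonexpansive extension of it [18] serves as $N_j$.

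Finally, $S_j(\cdot,x')$ is a linear combination of $1$, of $\|u_j\|^2-\|v_j\|^2$, and of the coordinates of $u_j$ and $v_j$. ∎

Note that any nonnegative kernel $\langle\Delta f,\Delta g\rangle$ with $f,g:D\to\mathbb R^k$ can serve as a term $S_j$: take $u_j=(f+g)/2$ and $v_j=(f-g)/2$.

**Corollary 2.3.** *Every nonexpansive map defined on $n\ge2$ points extends to an element of $\mathcal N_{n-1,1}$. Hence $\bigcup_m\mathcal N_{m,1}$ is dense in the nonexpansive maps for locally uniform convergence.*

*Proof.* Let the points be $x_1,\dots,x_n$. For $i<n$, set $u_i(x_j)=0$ for $j<i$, $u_i(x_i)=1$, and $u_i(x_j)=-S_N(x_i,x_j)/4$ for $j>i$. Let $v_i=|u_i|$. Since $(a-b)^2-(|a|-|b|)^2=4\max\{-ab,0\}$, identity (2.4) holds with $\rho=0$. As blocks, take $s\mapsto\min\{|s|,\Gamma\}$ with $\Gamma$ large. They are bounded, so Brouwer's theorem gives a solution $u$ of the network equations for every input. Density follows by interpolating on fine nets of compact sets. ∎

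### 2.3. Properties of $\mathcal N_{m,k}$ and $\mathcal M_{m,k}$

We now check that the usual constructions fit Definition 2.1.

**Proposition 2.4.**

(i) *Let $N$ be built by compositions, Cartesian products and convex combinations from nonexpansive affine maps and from $m$ nonexpansive maps of $\mathbb R^k$, counted with repetition. Then $N\in\mathcal N_{m,k}$.*

(ii) *Let $N$ be a feedforward or equilibrium network with $m$ neurons $h_j=\varphi_j(a_j)$. Assume that each $\varphi_j$ has slopes in $[0,1]$, and that $a_j$ and $N$ are affine in $(x,h)$. If there are $\lambda_j\ge0$ for which*
$$\|\Delta x\|^2-\|\Delta N\|^2-\sum_j\lambda_j\,\Delta h_j\,(\Delta a_j-\Delta h_j)$$
*is a positive semidefinite quadratic form in $(\Delta x,\Delta h)$, then $N\in\mathcal N_{m,1}$.*

(iii) *Let $A_1,\dots,A_m$ be monotone operators on $\mathbb R^k$, let $L_j$ be linear, and let $B$ be affine and monotone. Suppose that for every $x\in\mathbb R^d$ there is $\xi=(p,h)$, with $h$ of any fixed dimension, such that*
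$$(x-p,0)\in B\xi+\sum_{j=1}^mL_j^\top A_j(L_j\xi).$$
*Then $T:x\mapsto p$ belongs to $\mathcal M_{m,k}$.*

*Proof.* (i) The slack of a nonexpansive affine map has the form $\|\Delta\rho\|^2$. Slacks add under compositions and products. For a convex combination $N=\sum_i\theta_iF_i$, we have $S_N=\sum_i\theta_iS_{F_i}+\sum_i\theta_i\|\Delta(F_i-N)\|^2$.

(ii) The quadratic form equals $\|\Delta\rho\|^2$ for some $\rho$ linear in $(x,h)$, and each $\lambda_j\Delta h_j(\Delta a_j-\Delta h_j)$ is nonnegative.

(iii) Choose $a_j\in A_j(L_j\xi)$ realizing the inclusion. Subtract two instances and pair with $\Delta\xi$. This gives
$$\langle\Delta p,\Delta x-\Delta p\rangle=\langle\Delta\xi,\Delta(B\xi)\rangle+\sum_j\langle\Delta(L_j\xi),\Delta a_j\rangle .$$
The first term on the right is a positive semidefinite form in $\Delta\xi$, and the others are nonnegative. Thus $p$ is unique, and (2.1) yields (2.4). ∎

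Part (i) covers layerwise 1-Lipschitz networks with spline or pairwise sorting activations. Part (ii) is the certificate of [11] with diagonal multipliers. It also covers residual layers $x\mapsto x-2Q^\top\varphi(Qx+b)$ with $\|Q\|_{\rm op}\le1$, by taking $\lambda_j=4$.

Part (iii) covers total variation, analysis and synthesis sparsity, and regularizers given by linear programs. It also covers the denoiser defined by the limit of the PnP Chambolle–Pock iteration of [6]. There, $k=2$ and $m$ is the number of pixels, whatever the triangulation.

## 3. Lower bounds for networks of low-dimensional blocks

### 3.1. A general inequality

The inner product of two independent isotropic vectors has size about $\sqrt d$. The following lemma shows that a kernel of rank $r$ interacts with only $r$ of the $d$ directions.

**Lemma 3.1.** *Let $(\xi,U)$ and $(\eta,V)$ be independent pairs of random vectors, with $U$ and $V$ isotropic in $\mathbb R^d$. Let $t\ge2$ and $t'=t/(t-1)$, and let $S_1,\dots,S_m$ be Borel kernels of rank at most $r$. Then*

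$$\Big|\mathbb E\Big[\sum_jS_j(\xi,\eta)\,\langle U,V\rangle\Big]\Big|\le\sqrt r\;m^{1/t}\,\omega_t(U)\,\omega_t(V)\,\Big\|\sum_j|S_j(\xi,\eta)|\Big\|_{L^{t'}},$$

*provided that the factors on the right are finite.*

*Proof.* For almost every value $y$ of $\eta$, the variable $S_j(\xi,y)$ lies in $L^{t'}$. By the rank assumption, the corresponding vectors $\mathbb E[S_j(\xi,y)U]$ span a subspace of dimension at most $r$. Let $P_j$ be the orthogonal projection onto it, and put $K_j=\langle P_jU,V\rangle$. Integrating first over $(\xi,U)$ gives

$$\mathbb E[S_j\langle U,V\rangle]=\mathbb E[S_jK_j].$$

By independence and (2.2),

$$\|K_j\|_{L^t}\le\omega_t(V)\|P_jU\|_{L^t}\le\sqrt r\,\omega_t(U)\,\omega_t(V).$$

Now $|\sum_jS_jK_j|\le(\sum_j|S_j|)\max_j|K_j|$, and $\mathbb E\max_j|K_j|^t\le\sum_j\mathbb E|K_j|^t$. Hölder's inequality finishes the proof. ∎

### 3.2. The statistical model

Let $Z$ be a random signal in $\mathbb R^d$ with invertible covariance $\Sigma$. Let $W$ be isotropic and independent of $Z$, and let $X=Z+\sigma W$ with $\sigma>0$. The expected risk of a denoiser is

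$$\mathcal R(T)=\mathbb E\|T(X)-Z\|^2 .$$

We compare it with

$$\mathcal R_0=\frac{\sigma^2(\operatorname{tr}\Sigma^{1/2})^2}{\operatorname{tr}\Sigma+\sigma^2d}.$$

If $\Sigma=s^2\operatorname{Id}$, then $\mathcal R_0=ds^2\sigma^2/(s^2+\sigma^2)$. This is the risk of the best affine denoiser, the Wiener filter.

**Theorem 3.2.** *Let $t\ge4$, assume that $Z$ and $W$ have finite moments of order $t$, and put*

$$\kappa=\sqrt k\;m^{1/t}\,\omega_t(Z)\,\omega_t(W),\qquad\beta=\max\{\omega_4(Z),\omega_4(W)\}.$$

*Suppose that either*

(i) *$T\in\mathcal M_{m,k}$, or*

(ii) *$T\in\mathcal N_{m,k}$ and $24\beta^2\kappa\,\sigma d\le\operatorname{tr}\Sigma^{1/2}$.*

*Then*

$$\mathcal R(T)\ge\frac{\mathcal R_0}{(38\beta\kappa)^2}.$$

The idea is to evaluate the slack at two independent observations. For an accurate denoiser, the slack is small on average, yet strongly correlated with the inner product between the signal of one observation and the noise of the other. Lemma 3.1 rules this out for a short sum of nonnegative kernels of low rank.

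*Proof.* Write

$$e=T(X)-Z,\qquad \varepsilon=\|e\|_{L^2},\qquad \nu^2=\operatorname{tr}\Sigma+\sigma^2d,\qquad \tau=\sigma\operatorname{tr}\Sigma^{1/2}.$$

The claim is that $\tau\le38\beta\kappa\varepsilon\nu$. Since $\tau\le\sigma\sqrt{d\operatorname{tr}\Sigma}\le\nu^2$, we may assume $\varepsilon\le\nu$.

Let $U=\Sigma^{-1/2}(Z-\mathbb EZ)$. Primes denote an independent copy of all variables, and $\Delta Y=Y-Y'$. For a random vector $Y\in L^4$ that is a function of $(Z,W)$, set

$$Y_U=\mathbb E[YU^\top],\qquad Y_W=\mathbb E[YW^\top].$$

The vector $(U,W)$ is isotropic, so Bessel's inequality gives

$$\|Y_U\|^2+\|Y_W\|^2\le\tfrac12\mathbb E\|\Delta Y\|^2\le\mathbb E\|Y\|^2. \tag{3.1}$$

Let $K=\langle U,W'\rangle$. Expanding the square and using $\mathbb EU=\mathbb EW'=0$, we find

$$\mathbb E\big[\|\Delta Y\|^2K\big]=-2\langle Y_U,Y_W\rangle. \tag{3.2}$$

Put $N=2T-\operatorname{Id}$ in case (i) and $N=T$ in case (ii), and let $S=S_N(X,X')$.

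*Step 1: the effect of the network structure.* Take a Borel decomposition (2.4). All its terms lie between $0$ and $S\le\|\Delta X\|^2$. In particular, $\rho$ is nonexpansive and $\rho(X)\in L^4$. By (3.1) and (3.2),

$$\big|\mathbb E[\|\Delta\rho\|^2K]\big|\le\mathbb E\|\Delta\rho\|^2\le\mathbb ES .$$

To the other terms, apply Lemma 3.1 with the pairs $(X,U)$ and $(X',W')$. Since $2k+2\le4k$ and $t'\le4/3$, we obtain

$$|\mathbb E[SK]|\le(1+2\kappa)\|S\|_{L^{4/3}}\le3\kappa\|S\|_{L^{4/3}}. \tag{3.3}$$

*Step 2: a symmetry argument.* Suppose that $0\le S\le\Xi+\Theta$, where $\Theta\ge0$ and $\Xi$ has a symmetric distribution. The negative part of $\Xi$ is then at most $\Theta$, and it has the same law as the positive part. Hence

$$\|S\|_{L^{4/3}}\le2\|\Theta\|_{L^{4/3}}. \tag{3.4}$$

We will take for $\Xi$ a multiple of $\langle\Delta Z,\Delta W\rangle$, which changes sign when $W$ and $W'$ are exchanged. We will also use the following consequences of (2.2) and (3.1):

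$$\|\Delta Z\|_{L^4}\le2\beta\sqrt{\operatorname{tr}\Sigma},\qquad\|\Delta W\|_{L^4}\le2\beta\sqrt d,\qquad\|\Delta e\|_{L^2}\le\sqrt2\,\varepsilon. \tag{3.5}$$

*Step 3: case (i).* Here $N(X)=Z-\sigma W+2e$. Since $X_U=\Sigma^{1/2}$ and $X_W=\sigma\operatorname{Id}$, identity (3.2) gives

$$\begin{aligned}\mathbb E[SK]&=-2\tau+2\langle\Sigma^{1/2}+2e_U,\,2e_W-\sigma\operatorname{Id}\rangle\\&=-4\tau+4\big(\langle\Sigma^{1/2},e_W\rangle-\sigma\operatorname{tr}e_U\big)+8\langle e_U,e_W\rangle .\end{aligned}$$

By (3.1) and the Cauchy–Schwarz inequality,

$$|\mathbb E[SK]|\ge4\tau-4\varepsilon\nu-4\varepsilon^2\ge4\tau-8\varepsilon\nu.$$

On the other hand,

$$0\le S\le4\sigma\langle\Delta Z,\Delta W\rangle+4\|\Delta Z-\sigma\Delta W\|\,\|\Delta e\|.$$

By (3.5), $\|\Delta Z-\sigma\Delta W\|_{L^4}\le2\sqrt2\beta\nu$. Thus (3.4) and Hölder's inequality give $\|S\|_{L^{4/3}}\le32\beta\varepsilon\nu$. Inserting both estimates into (3.3) yields

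$$\tau\le2\varepsilon\nu+24\beta\kappa\varepsilon\nu\le26\beta\kappa\varepsilon\nu .$$

*Step 4: case (ii).* Now $N(X)=Z+e$, so

$$\mathbb E[SK]=-2\tau+2\langle\Sigma^{1/2}+e_U,e_W\rangle,$$

and $|\mathbb E[SK]|\ge2\tau-4\varepsilon\nu$. Moreover,

$$0\le S\le2\sigma\langle\Delta Z,\Delta W\rangle+\sigma^2\|\Delta W\|^2+2\|\Delta Z\|\,\|\Delta e\|.$$

By (3.4) and (3.5), $\|S\|_{L^{4/3}}\le8\beta^2\sigma^2d+8\sqrt2\beta\varepsilon\nu$. Then (3.3) gives

$$\tau\le12\beta^2\kappa\sigma^2d+19\beta\kappa\varepsilon\nu .$$

The first term on the right is at most $\tau/2$ by assumption, and the claim follows. ∎

Taking $t=4+\log m$, so that $m^{1/t}\le3$, gives the statement announced in the introduction.

**Corollary 3.3.** *Let $W$ be standard Gaussian, and assume that $\omega_t(Z)\le Lt$ for all $t\ge4$, with $L\ge1$. Then, for every $\sigma>0$ and every $T\in\mathcal M_{m,k}$,*

$$\mathcal R(T)\ge\frac{c\,\mathcal R_0}{L^4\,k\,(4+\log m)^3}.$$

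**Remark 3.4.** The bound is also informative for slowly decaying spectra. If $\Sigma$ has eigenvalues $1/i$, $i=1,\dots,d$, and $\sigma^2\le1/d$, then $\mathcal R_0\ge\sigma^2d/(2+\log d)$, while the identity has risk $\sigma^2d$. The dependence on the tails leaves room for sparsity-based methods: if a centered coordinate of $Z$ is nonzero only with probability $\theta$, then $\omega_t(Z)^2\ge\theta^{2/t-1}$.

### 3.3. A sharpness result

For fixed $t$ and bounded moment ratios, Theorem 3.2 allows a gain of order $km^{2/t}$ over the Wiener filter. We show that neither exponent can be lowered.

**Proposition 3.5.** *Let $t\ge4$ be even, let $d>t$ be such that $d+1$ is a power of two, and let $W$ be standard Gaussian. There are an isotropic $Z$ with $\omega_t(Z)\le\sqrt t$ and a proximity operator $P$ such that*

$$\mathcal R(P)\le\sigma^2\,t\log(d+1),\qquad P\in\mathcal M_{1,d}\cap\mathcal M_{(d+1)^{t/2},\,1}.$$

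For both memberships, $km^{2/t}\le d+1$. For $\sigma=1$, the gain is $\mathcal R_0/\mathcal R(P)\ge d/(2t\log(d+1))$.

*Proof.* Dual BCH codes provide a multiplicative subgroup $\mathcal C\subset\{\pm1\}^d$ with at most $(d+1)^{t/2}$ elements such that, under the uniform distribution on $\mathcal C$, any $t$ coordinates are independent random signs [2]. Let $Z$ have this distribution. Its moments up to order $t$ are those of independent signs, so it is isotropic and $\omega_t(Z)\le\sqrt t$.

Let $P=\pi_{\operatorname{conv}\mathcal C}$. Like every firmly nonexpansive map of $\mathbb R^d$, it belongs to $\mathcal M_{1,d}$. The normal cones $\mathcal K_z$ at the vertices $z\in\mathcal C$ are congruent and cover $\mathbb R^d$, so each has Gaussian measure at least $1/|\mathcal C|$. Since $P=z$ on $z+\mathcal K_z$,

$$\mathbb E\|P(z+\sigma W)-z\|^2\le\sigma^2\,\mathbb E\operatorname{dist}(W,\mathcal K_z)^2\le2\sigma^2\log|\mathcal C| .$$

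The last step is Talagrand's inequality [26], which bounds the squared Wasserstein distance to the standard Gaussian measure by twice the relative entropy. It is applied to the Gaussian measure conditioned on $\mathcal K_z$.

Finally, write $P(x)=\sum_z\lambda_z(x)z$ as a convex combination, and let $\mu_z(x)=\langle x-P(x),P(x)-z\rangle\ge0$. Since $\sum_z\lambda_z\mu_z=0$, each product $\lambda_z\mu_z$ vanishes. Therefore

$$\langle\Delta P,\Delta(\operatorname{Id}-P)\rangle=\sum_z\big(\lambda_z(x)\mu_z(x')+\lambda_z(x')\mu_z(x)\big)=\sum_z\Delta\lambda_z\,\Delta(-\mu_z),$$

where the two sums agree term by term. Every term is nonnegative, so Theorem 2.2 gives $P\in\mathcal M_{|\mathcal C|,1}$. ∎

### 3.4. Recovery from linear measurements

We next use the denoiser inside a PnP method. Given $H\in\mathbb R^{M\times d}$ and noiseless data $Hz$, the PnP Douglas–Rachford method with denoiser $T=J_A$ solves the problem

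$$\text{find }p\text{ such that }Hp=Hz\text{ and }A(p)\cap\operatorname{ran}H^\top\ne\emptyset. \tag{3.6}$$

For $A=\partial R$ with $R$ finite and convex, this is the minimization of $R$ subject to the data. We say that $z$ is *recovered* if it is the only solution of (3.6).

For a convex cone $\mathcal K$ and a standard Gaussian $W$, let $\delta(\mathcal K)=\mathbb E\|\pi_{\overline{\mathcal K}}W\|^2$. We use the following case of [3, Theorem I]. If $E\subset\mathbb R^d$ is a uniformly random subspace of given dimension, then

$$\mathbb P(\mathcal K\cap E\ne\{0\})\ \begin{cases}\le1/8&\text{if }\delta(\mathcal K)+\dim E\le d-6\sqrt d,\\ \ge7/8&\text{if }\delta(\mathcal K)+\dim E\ge d+6\sqrt d.\end{cases} \tag{3.7}$$

**Theorem 3.6.** *Let $Z$ be isotropic in $\mathbb R^d$ with finite moments of order $t\ge4$, and fix $T\in\mathcal M_{m,k}$. Let $H\in\mathbb R^{M\times d}$ have independent standard Gaussian entries and be independent of $Z$. Suppose that, with probability at least $1/2$, the signal $Z$ is recovered and satisfies $\frac12\sqrt d\le\|Z\|\le2\sqrt d$. Then*

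$$M\ge\frac{c\,d}{k\,t\,(mk+d)^{2/t}\,\omega_t(Z)^2}-7\sqrt d .$$

*Proof.* We may assume $M<d$. Let $\mu$ be the law of $Z$. The set of pairs $(z,H)$ for which $z$ is recovered is a difference of two $\sigma$-compact sets, hence Borel. Let $D_0$ be the set of all $z$ with $\frac12\sqrt d\le\|z\|\le2\sqrt d$ that are recovered with probability at least $1/4$. Then $\mu(D_0)\ge1/3$.

Split $\|\Delta\rho\|^2$ in (2.4) into its $d+mk$ coordinates, each of which is a kernel of rank at most $3$. By (2.1), the kernel

$$\langle p-p',q-q'\rangle,\qquad q\in A(p),\quad q'\in A(p'), \tag{3.8}$$

is then a sum of $m+mk+d$ nonnegative Borel kernels of rank at most $2k+2$. Put

$$\Lambda=\sqrt{(2k+2)t}\;(2mk+2d)^{1/t}\,\omega_t(Z),$$

and let $W$ be standard Gaussian and independent of $Z$.

*Step 1.* We find a point $z'\in D_0$, a Borel set $D\subset D_0$ with $\mu(D)\ge1/14$, and a closed convex cone $\mathcal K$ such that

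$$\varepsilon^2:=\mathbb E\operatorname{dist}(W,\mathcal K)^2\le M+6\sqrt d \tag{3.9}$$

and such that $\Phi=\mathbf 1_D(Z)\,\langle\pi_{\mathcal K}W,z'-Z\rangle$ satisfies

$$|\mathbb E[\Phi\,\langle Z,W\rangle]|\le3\Lambda\|\Phi\|_{L^2}. \tag{3.10}$$

Let $F=A^{-1}(0)$, which is closed and convex. We distinguish two cases.

*Case $\mu(D_0\cap F)\ge1/6$.* Take $D=D_0\cap F$, any $z'\in D$, and let $\mathcal K$ be the normal cone of $F$ at $z'$. Every point of $F\cap(z'+\ker H)$ solves (3.6) for the data $Hz'$. Hence the cone generated by $F-z'$ meets $\ker H$ trivially with probability at least $1/4$. Its polar is $\mathcal K$, so its value of $\delta$ is $\varepsilon^2$, and (3.7) gives (3.9).

For $\lambda>0$, put

$$p_\lambda=J_{\lambda A}(z'+\pi_{\mathcal K}W),\qquad q_\lambda=z'+\pi_{\mathcal K}W-p_\lambda\in\lambda A(p_\lambda).$$

Since $0\in A(z)$ for $z\in D$, the kernel $\langle q_\lambda,p_\lambda-z\rangle$ is $\lambda$ times an instance of (3.8). By Lemma 3.1, inequality (3.10) holds with $\mathbf 1_D(Z)\langle q_\lambda,p_\lambda-Z\rangle$ in place of $\Phi$. As $\lambda\to\infty$, the resolvents $J_{\lambda A}$ converge pointwise to $\pi_F$ [5, Chapter 23]. Thus $p_\lambda\to z'$ and $q_\lambda\to\pi_{\mathcal K}W$. Both $\|p_\lambda-z'\|$ and $\|q_\lambda\|$ are at most $\|W\|$, so (3.10) follows by dominated convergence.

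*Case $\mu(D_0\setminus F)\ge1/6$.* Let $A_\Gamma(z)=\{a\in A(z):\|a\|\le\Gamma\}$. For $\Gamma$ large, there is a Borel set $D_1\subset D_0\setminus F$ with $\mu(D_1)\ge1/7$ on which $A_\Gamma(z)$ meets $\operatorname{ran}H^\top$ with probability greater than $1/8$. For $z,z'\in D_1$, define

$$g(z,z')=\min_{a\in A_\Gamma(z)}\langle a,z-z'\rangle .$$

By symmetry and Fubini's theorem, there is $z'\in D_1$ for which the set

$$D=\{z\in D_1:g(z,z')\le g(z',z)\}$$

has measure at least $\mu(D_1)/2$. The set $A_\Gamma(z')$ is compact and convex and does not contain $0$, so it generates a closed convex cone $\mathcal K$. This cone meets $\operatorname{ran}H^\top$ nontrivially with probability greater than $1/8$. Since $\varepsilon^2=d-\delta(\mathcal K)$, estimate (3.7) gives (3.9).

Choose in a Borel way a minimizer $a(z)$ for $g(z,z')$, and a representation $\pi_{\mathcal K}w=\lambda(w)a'(w)$ with $\lambda(w)\ge0$ and $a'(w)\in A_\Gamma(z')$. For $Z\in D$,

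$$\Phi=\lambda(W)\,\langle a'(W)-a(Z),z'-Z\rangle-\lambda(W)\,g(Z,z').$$

Monotonicity gives $-\lambda(W)g(Z,z')\le\Phi$. The definition of $D$ gives $\lambda(W)g(Z,z')\le\lambda(W)g(z',Z)\le\Phi$. So the second term has rank at most one and absolute value at most $\Phi$. The first term lies in $[0,2\Phi]$ and decomposes as in (3.8). Hence $\Phi$ is a sum of at most $2mk+2d$ kernels of rank at most $2k+2$, whose absolute values add up to at most $3\Phi$. Lemma 3.1 gives (3.10).

*Step 2.* Write $\pi_{\mathcal K}W=W-e$, so that $\|e\|_{L^2}=\varepsilon$. Since $\|z'-z\|\le4\sqrt d$ on $D$, we have $\|\Phi\|_{L^2}\le4\sqrt d\,(1+\varepsilon)$. By independence,

$$\mathbb E[\Phi\langle Z,W\rangle]=\big\langle Q,\operatorname{Id}-\mathbb E[eW^\top]\big\rangle,\qquad Q=\mathbb E[\mathbf 1_D(Z)(z'-Z)Z^\top].$$

Isotropy gives $\|\mathbb E[\mathbf 1_DZ]\|\le1$, $0\preceq\mathbb E[\mathbf 1_DZZ^\top]\preceq\operatorname{Id}$, and $\|\mathbb E[eW^\top]\|\le\varepsilon$. Also $\mathbb E[\mathbf 1_D\|Z\|^2]\ge d/56$. Therefore $\|Q\|\le3\sqrt d$ and $\operatorname{tr}Q\le2\sqrt d-d/56$. From (3.10), we obtain

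$$\frac d{56}\le2\sqrt d+3\sqrt d\,\varepsilon+12\Lambda\sqrt d\,(1+\varepsilon)\le15\Lambda\sqrt d\,(1+\varepsilon).$$

By (3.9), $(1+\varepsilon)^2\le2(M+7\sqrt d)$, and the theorem follows. ∎

## 4. Application to low-rank matrices

In this section, $n\ge2$, $d=n^2$, and $Z=ab^\top$, where $a,b\in\mathbb R^n$ are independent standard Gaussian vectors. The noise matrix $W$ is standard Gaussian.

### 4.1. Denoising and recovery

Let $P$ be the proximity operator of $2\sigma\sqrt n\,\|\cdot\|_*$, where $\|\cdot\|_*$ is the nuclear norm. It acts by soft thresholding of the singular values. Part (i) below is classical [7, 21] and is included for comparison.

**Theorem 4.1.** *In this setting, the following hold.*

(i) *$\mathcal R(P)\le8\sigma^2n$. With $T=P$, a number $M=O(n)$ of Gaussian measurements recovers $Z$ with probability at least $3/4$.*

(ii) *If $\sigma\le1$, then every $T\in\mathcal M_{m,k}$ satisfies*
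$$\mathcal R(T)\ge\frac{c\,\sigma^2n^2}{k\,(4+\log m)^3}.$$
*The same holds for every $T\in\mathcal N_{m,k}$ if $\sigma^2k(4+\log m)^3\le c$.*

(iii) *If $T\in\mathcal M_{m,k}$ recovers $Z$ from $M$ Gaussian measurements with probability at least $3/4$, then*
$$M\ge\frac{c\,n^2}{k\log^3(mkn)}-7n .$$

*Proof.* (i) The recovery statement is proved in [7]. For the risk, let $\lambda=2\sigma\sqrt n$, and let $W_\perp$ be the projection of $W$ onto the matrices $Y$ with $a^\top Y=0$ and $Yb=0$. The set $\partial\|\cdot\|_*(Z)$ consists of the sums $Z/\|Z\|+Y$ with such $Y$ and $\|Y\|_{\rm op}\le1$. Since $P=Z$ on $Z+\lambda\,\partial\|\cdot\|_*(Z)$,

$$\|P(X)-Z\|^2\le\big\|\sigma(W-W_\perp)-\lambda Z/\|Z\|\big\|^2+n\,(\sigma\|W\|_{\rm op}-\lambda)_+^2 .$$

The first term has mean $\sigma^2(2n-1)+4\sigma^2n$. The second has mean at most $2\sigma^2n$, by the standard bound $\mathbb P(\|W\|_{\rm op}>2\sqrt n+s)\le\exp(-s^2/2)$.

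(ii) The matrix $Z$ is isotropic. For any matrix $Q$, conditioning on $b$ and using (2.2) gives

$$\|a^\top Qb\|_{L^t}\le\sqrt t\,\|Qb\|_{L^t}\le t\|Q\|.$$

Thus $\omega_t(Z)\le t$. Also $\mathcal R_0\ge\sigma^2n^2/2$ for $\sigma\le1$. Apply Theorem 3.2 with $t=4+\log m$.

(iii) For large $n$, the norm $\|Z\|=\|a\|\|b\|$ lies in $[n/2,2n]$ with probability at least $3/4$. Apply Theorem 3.6 with $t=4+\log(mk+n^2)$. For the remaining $n$, the claim is trivial if $c$ is small enough. ∎

In particular, for bounded $k$, $\sigma\le1$ and $T\in\mathcal M_{m,k}$, a risk of order $\sigma^2n$ requires $m\ge\exp(\Omega(n^{1/3}))$.

### 4.2. Nonexpansive ReLU networks

The obstruction does not come from the cost of computing singular values. It persists for a small ordinary network that is exactly nonexpansive.

**Theorem 4.2.** *Let $\sigma=1$. There is a feedforward ReLU network $N:\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ with at most $n^C$ neurons that is nonexpansive on the whole space and satisfies $\mathcal R\big(\tfrac12(\operatorname{Id}+N)\big)\le Cn$. For every $\widetilde N\in\mathcal N_{m,k}$,*

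$$\|\widetilde N(X)-N(X)\|_{L^2}\ge\frac{c\,n}{\sqrt k\,(4+\log m)^{3/2}}-C\sqrt n .$$

Here $\|X\|_{L^2}=\sqrt2\,n$. For bounded $k$, an exact representation of $N$ thus needs $\exp(\Omega(n^{1/3}))$ blocks. A relative error $n^{-\alpha}$, with $0<\alpha<1/2$, still needs $\exp(\Omega(n^{2\alpha/3}))$ blocks.

*Proof.* For an odd function $f$, let $f(x)$ denote the matrix obtained by applying $f$ to the singular values of $x$. If $f$ is 1-Lipschitz on $[-s,s]$, this map is nonexpansive on $\{\|x\|_{\rm op}\le s\}$. Indeed, for symmetric matrices $y,y'$ with orthonormal eigenpairs $(\lambda_i,\xi_i)$ and $(\lambda'_j,\xi'_j)$,

$$\|f(y)-f(y')\|^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda'_j)\big)^2\langle\xi_i,\xi'_j\rangle^2\le\|y-y'\|^2 ,$$

and the general case follows by passing to $\left(\begin{smallmatrix}0&x\\x^\top&0\end{smallmatrix}\right)$.

The map $2P-\operatorname{Id}$ has this form for an odd 1-Lipschitz function $h$. Let $f$ be the Bernstein polynomial of $h$ of order $n^4$ on $[-n^2,n^2]$. It is odd and 1-Lipschitz on this interval, satisfies $|f-h|\le1$ there, and has coefficients bounded by $n^22^{n^4}$. On the cube $\Omega=[-n,n]^{n\times n}$, the matrix polynomial

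$$f(x)=\sum_ic_i\,x(x^\top x)^i$$

is therefore nonexpansive and within $\sqrt n$ of $2P-\operatorname{Id}$.

Equip scalar functions on $\Omega$ with the submultiplicative norm $\sup|\cdot|+\operatorname{Lip}(\cdot)$. Horner's scheme computes all entries of $f(x)$ with $g=\operatorname{poly}(n)$ additions and multiplications. All constants and intermediate results have norm at most $\Gamma-1$, for some $\Gamma=2^{\operatorname{poly}(n)}$.

The piecewise linear interpolant of $s^2$ at $2^J+1$ equidistant nodes of $[0,1]$ is computed by $O(J)$ ReLU neurons [30]. Its error is bounded by $2^{-J}$ and is $2^{-J}$-Lipschitz. By rescaling and polarization, for $0<\gamma<1$ there is a network with $O(\log(\Gamma/\gamma))$ neurons that multiplies on $[-\Gamma,\Gamma]^2$ with an error that is bounded by $\gamma$ and $\gamma$-Lipschitz (see also [15]).

Replace each multiplication by this network. If the inputs of an operation have errors of norm at most $\eta\le1$, its output has error at most $2\Gamma\eta+3\Gamma\gamma$. With $\gamma=n^{-2}(5\Gamma)^{-g}$, induction shows that every output entry has error at most $n^{-2}$. We obtain a ReLU network $\Psi$ of polynomial size such that $\Psi-f$ is bounded by $1/n$ and is $(1/n)$-Lipschitz on $\Omega$.

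The projection $\pi_\Omega$ needs two neurons per entry. Hence

$$N=\frac n{n+1}\,\Psi\circ\pi_\Omega$$

is a nonexpansive ReLU network of polynomial size. We have $\mathbb E\|X-\pi_\Omega X\|^2\le\mathbb EX_{11}^4\le C$ and $\|\Psi(\pi_\Omega X)\|\le\|X\|+1$. It follows that

$$\|N(X)-(2P-\operatorname{Id})(X)\|_{L^2}\le\sqrt n+C .$$

The risk bound now follows from Theorem 4.1(i). The lower bound follows from Theorem 4.1(ii), applied to $\frac12(\operatorname{Id}+\widetilde N)$, and the triangle inequality. ∎

## 5. Conclusions

Low-dimensional blocks make firmly nonexpansive operators easy to learn and to certify, and they yield a dense class. We have shown that they can nevertheless be very inefficient. Under white Gaussian noise and for isotropic signals with sub-exponential marginals, polynomially many blocks of bounded dimension gain at most a polylogarithmic factor over linear filtering. Finer triangulations, richer activations, learned filters, depth and feedback do not change this. To do better on such signals at polynomial size, a firmly nonexpansive denoiser needs blocks of large dimension, such as spectral ones, or a proof of nonexpansiveness that is not of the form (2.4).

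Several questions remain open. We do not know the best power of $\log m$ in Theorem 4.1. Our method does not give superpolynomial lower bounds for a fixed relative error, or for networks whose certified Lipschitz constant may exceed one by a fixed factor. The latter case is relevant to denoisers associated with nonconvex regularizers [13].
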